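\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Derivation of the Eigenvector Expansion for the
$k$--Body Embedded Gaussian Ensembles of Bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the embedded Gaussian ensembles, orthogonal and unitary, for
$m$ Bosons in $l$ levels with a random $k$--body force. We give an
elementary proof, valid for all $l$ and all $k \le m$, of the
eigenvector expansion of the second moment due to Asaga, Benet, Rupp
and Weidenm\"uller. In the unitary case the second moment is a product
of two maps. One rescales normally ordered monomials, the other
antinormally ordered ones. Since reordering only produces terms of
lower rank, the product is triangular, and its eigenvalues and their
multiplicities can be read off. The orthogonal case follows by an
exchange of indices. The same argument gives the exact fluctuations of
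the centroid and of the width of the spectrum, and with them the lack
of ergodicity in the dense limit ($m \to \infty$ at fixed $l$ and
$k \ge 1$). We also show that in this limit the average level density
is Gaussian in the unitary case but, for $l \ge 2$, not in the
orthogonal case.
\end{abstract}

\section{Introduction}
\label{int}

In canonical random--matrix theory, every pair of many--body states is
coupled by an independent random variable. The forces in real systems
act on only a few particles at a time. The two--body random
ensembles~\cite{fre71,boh71} and the $k$--body embedded ensembles of
Mon and French~\cite{mon75} were designed to respect this fact, see
Ref.~\cite{ben03} for a review. Their matrix elements are Gaussian but
correlated, so that the first task of the theory is to understand the
second moment.

For Fermions, the second moment was diagonalized by Benet, Rupp and
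Weidenm\"uller~\cite{ben01}. Asaga {\it et al.}~\cite{asa02,asa01}
treated Bosons, with two principal exact results. (i)~The second
moment has an expansion in eigenvectors that do not depend on $k$, with
explicit eigenvalues and multiplicities. (ii)~As a consequence, the
centroid and the width of the spectrum keep fluctuating in the dense
limit, where the number of Bosons grows while the other parameters
stay fixed. Thus ergodicity fails. In Ref.~\cite{asa02} the eigenvalues
are calculated on products of creation and annihilation operators
without a common index. The other eigenvectors need a separate
construction, which is taken from Ref.~\cite{ben01}. The low moments
then require a duality relation, a sum rule and, for the kurtosis, a
binomial identity proved elsewhere.

Later derivations use group theory. Pluha\v{r} and
Weidenm\"uller~\cite{plu02} obtained the expansion in the unitary case
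from duality, the Clebsch--Gordan series of SU($l$), the Wigner--Eckart
theorem, and a calculation of reduced matrix elements.
Kota~\cite{kot05} expressed the eigenvalues through Racah coefficients.
Closely related algebra has recently appeared in work on Boson
sampling. Mhiri {\it et al.}~\cite{mhi26} showed that the maps called
${\cal E}_1$ and ${\cal T}_1$ below generate an $sl_2$ algebra which
links the irreducible spaces of operators at different particle
numbers. The eigenvalues of the products of these two maps are given
in Ref.~\cite{mon26}. Combined with Section~\ref{fac}, those results
would also lead to the expansion.

In this paper, we prove (i) and (ii) without constructing eigenvectors
and without representation theory, be it of SU($l$) or of $sl_2$. The
point is that each of the two binomial factors in the eigenvalue is
exact for one ordering of the operators, whether or not indices
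coincide, and that the ordering matters only in lower rank. The second
moment is therefore triangular. Being self--adjoint, it is
diagonalized by Gram--Schmidt orthogonalization. Duality is not
needed, and the sum rule and the binomial identity come out as
by--products.

Several ingredients are borrowed. Commuting operators until they form
the number operator is the device used in Ref.~\cite{asa02} for
distinct indices. The classification of operators by rank, and the
corresponding expansion of the interaction, are found in
Refs.~\cite{mon75,plu02}. Normal and antinormal order were compared by
Lewin, Nam and Rougerie~\cite{lew15} in work on the quantum de Finetti
theorem. The step from triangular to diagonal form is familiar from
the classical orthogonal polynomials. We do not address the statements
of Ref.~\cite{asa02} on local level statistics, which rest on the
saddle--point and binary correlation approximations and on
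simulations.

Section~\ref{def} fixes the notation. In Section~\ref{bas} we factorize
the second moment, and in Section~\ref{eig} we state and prove the
expansion. The low moments and result~(ii) follow in
Section~\ref{low}. Section~\ref{den} is a supplement which determines
the level density in the dense limit and corrects an expectation
expressed in Ref.~\cite{asa02} for the orthogonal case. We summarize
in Section~\ref{con}.

\section{Definitions and Notation}
\label{def}

Let $b_j^\dagger$ and $b_j$, $j = 1, \ldots, l$, be Bosonic creation
and annihilation operators. For a set of occupation numbers $\alpha =
(\alpha_1, \ldots, \alpha_l)$ we put $|\alpha| = \sum_j \alpha_j$,
$\alpha! = \prod_j \alpha_j!$, $b^\alpha = \prod_j b_j^{\alpha_j}$, and
${\cal B}_\alpha = b^\alpha / \sqrt{\alpha!}$. The states $|\alpha
\rangle = {\cal B}_\alpha^\dagger |0\rangle$ with $|\alpha| = n$ form
an orthonormal basis for $n$ Bosons. Their number is
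\begin{equation}
N_n = \binom{l+n-1}{n} \ .
\end{equation}
We write $N = N_m$ and set $N_{-1} = 0$. In this basis the $b_j$ have
real matrix elements. The complex $N_n \times N_n$ matrices, with the
scalar product ${\rm tr}(X^\dagger Y)$, form the space ${\cal M}_n$.

The interaction of rank $k \le m$ is
\begin{equation}
\label{V}
V_k = \sum_{|\alpha| = |\gamma| = k} v_{\alpha\gamma} \,
{\cal B}_\alpha^\dagger {\cal B}_\gamma \ , \qquad
\overline{v_{\alpha\gamma} v_{\alpha'\gamma'}} =
\delta_{\alpha\gamma'} \delta_{\gamma\alpha'} + \delta_{\beta 1}
\delta_{\alpha\alpha'} \delta_{\gamma\gamma'} \ .
\end{equation}
Here $v \in {\cal M}_k$ is a centered Gaussian matrix, real symmetric
for $\beta = 1$ and Hermitean for $\beta = 2$, and a bar indicates the
ensemble average. We regard $V_k$ as a matrix in ${\cal M}_m$. The two
ensembles are known as BEGOE($k$) and BEGUE($k$).

A {\it monomial of rank} $s$ is a product $W$ of $s$ creation and $s$
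annihilation operators in any order. Its matrix for $n$ Bosons is
denoted by $W|_n$. It is {\it normal} if all creation operators stand
on the left, and {\it antinormal} if they all stand on the right. By
the commutation relations, reordering a monomial changes it only by a
linear combination of monomials of lower rank. Therefore the space
\begin{equation}
{\cal F}_s(n) = {\rm span} \{ \, W|_n : W \mbox{ has rank at most } s
\, \}
\end{equation}
is spanned by the normal monomials of rank at most $s$, and also by the
antinormal ones. We set ${\cal F}_{-1}(n) = 0$ and denote by ${\cal
G}_s(n)$ the orthogonal complement of ${\cal F}_{s-1}(n)$ in ${\cal
F}_s(n)$. For $|\alpha| = |\gamma| = s$ we have ${\cal
B}_\alpha^\dagger {\cal B}_\gamma|_s = |\alpha\rangle \langle\gamma|$,
so that ${\cal F}_s(s) = {\cal M}_s$.

\section{The Second Moment as a Product}
\label{bas}

We write the second moment in terms of two maps, and then evaluate
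each map on monomials in the order that suits it.

\subsection{Factorization}
\label{fac}

The second moment is
\begin{equation}
B^{(k)}_{\mu\nu,\rho\sigma}(\beta) = \overline{\langle\mu| V_k
|\sigma\rangle \langle\rho| V_k |\nu\rangle} \ .
\end{equation}
We define ${\cal E}_r : {\cal M}_{n-r} \to {\cal M}_n$ and ${\cal T}_r
: {\cal M}_n \to {\cal M}_{n-r}$ by
\begin{equation}
{\cal E}_r X = \sum_{|\alpha| = r} {\cal B}_\alpha^\dagger X
{\cal B}_\alpha \ , \qquad
{\cal T}_r X = \sum_{|\alpha| = r} {\cal B}_\alpha X
{\cal B}_\alpha^\dagger \ .
\end{equation}
These maps are adjoint to each other because the trace is cyclic. For
$\beta = 2$ and $X \in {\cal M}_m$, Eq.~(\ref{V}) gives
\begin{equation}
\label{prod}
\overline{V_k X V_k} = \sum_{\alpha,\gamma} {\cal B}_\alpha^\dagger
{\cal B}_\gamma X {\cal B}_\gamma^\dagger {\cal B}_\alpha =
{\cal E}_k {\cal T}_k X \ .
\end{equation}
With $X = |\sigma\rangle \langle\rho|$, the $(\mu,\nu)$ element of this
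matrix is $B^{(k)}_{\mu\nu,\rho\sigma}(2)$. For $\beta = 1$, we use
$\langle\rho| {\cal B}_\alpha^\dagger {\cal B}_\gamma |\nu\rangle =
\langle\nu| {\cal B}_\gamma^\dagger {\cal B}_\alpha |\rho\rangle$ in
the additional term of Eq.~(\ref{V}) and find
\begin{equation}
\label{orth}
B^{(k)}_{\mu\nu,\rho\sigma}(1) = B^{(k)}_{\mu\nu,\rho\sigma}(2) +
B^{(k)}_{\mu\rho,\nu\sigma}(2) \ .
\end{equation}
It is thus enough to diagonalize ${\cal E}_k {\cal T}_k$.

\subsection{Normal and Antinormal Order}
\label{ord}

Let $A$ and $A'$ be products of $s$ annihilation operators each, with
no restriction on the indices, and let $\hat n = \sum_j b_j^\dagger
b_j$. Operators of the same kind commute, so
\begin{equation}
\sum_j b_j^\dagger (A^\dagger A') b_j = A^\dagger \, \hat n \, A' \ ,
\qquad
\sum_j b_j (A' A^\dagger) b_j^\dagger = A' (\hat n + l) A^\dagger \ .
\end{equation}
Hence ${\cal E}_1 (W|_{n-1}) = (n-s) \, W|_n$ for normal $W$, and
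${\cal T}_1 (W|_n) = (l+n+s-1) \, W|_{n-1}$ for antinormal $W$. The $l$
maps $X \mapsto b_j^\dagger X b_j$ commute with each other. The
multinomial theorem therefore gives ${\cal E}_r = {\cal E}_1^r / r!$,
and likewise ${\cal T}_r = {\cal T}_1^r / r!$. For $0 \le r, s \le m$
and $W$ of rank $s$ it follows that
\begin{align}
\label{E}
{\cal E}_r (W|_{m-r}) &= \binom{m-s}{r} \, W|_m
&& (W \mbox{ normal}) \ , \\
\label{T}
{\cal T}_r (W|_m) &= \binom{l+m+s-1}{r} \, W|_{m-r}
&& (W \mbox{ antinormal}) \ .
\end{align}

\section{The Eigenvector Expansion}
\label{eig}

For $0 \le r, s \le m$ we put
\begin{gather}
\label{Lam}
\Lambda^{(s)}(r) = \binom{m-s}{r} \binom{l+m+s-1}{r} \ , \\
D^{(s)} = N_s^2 - N_{s-1}^2 \ , \qquad d^{(s)} = N_s - N_{s-1} \ .
\end{gather}
The result of Ref.~\cite{asa02} can be stated as follows.

{\it For all $l$ and $m$, the space ${\cal M}_m$ has a basis of
Hermitean matrices $C^{(sa)} \in {\cal G}_s(m)$, with $s = 0, \ldots,
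m$ and $a = 1, \ldots, D^{(s)}$, which is independent of $k$ and
$\beta$ and has these properties. {\rm (a)}~$C^{(01)}$ is the unit
matrix, and ${\rm tr}(C^{(sa)} C^{(tb)}) = N \delta_{st}
\delta_{ab}$. {\rm (b)}~Each $C^{(sa)}$ is symmetric or antisymmetric,
and for given $s$ the symmetric ones outnumber the others by $d^{(s)}$.
{\rm (c)}~For all $k \le m$ and $\beta = 1, 2$,}
\begin{equation}
\label{main}
B^{(k)}_{\mu\nu,\rho\sigma}(\beta) = \frac{1}{N} \sum_{s,a}
\Lambda^{(s)}(k) \Bigl[ C^{(sa)}_{\mu\nu} C^{(sa)}_{\rho\sigma} +
\delta_{\beta 1} C^{(sa)}_{\mu\rho} C^{(sa)}_{\nu\sigma} \Bigr] \ .
\end{equation}

We begin with the eigenvalues, and omit the particle numbers $m$ and
$m-r$ where they are clear. By Eqs.~(\ref{E}) and~(\ref{T}), both
${\cal E}_r$ and ${\cal T}_r$ map ${\cal F}_s$ into ${\cal F}_s$ for
every $s \le m$. Each is the adjoint of the other, so each also
preserves orthogonality to ${\cal F}_{s-1}$ and maps ${\cal G}_s$ into
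${\cal G}_s$. Moreover, up to terms in ${\cal F}_{s-1}$,
Eqs.~(\ref{E}) and~(\ref{T}) both hold for {\it every} monomial of rank
$s$, since reordering produces only such terms. Consequently, ${\cal
E}_r {\cal T}_r - \Lambda^{(s)}(r)$ and ${\cal T}_r {\cal E}_r -
\Lambda^{(s)}(r)$ map ${\cal G}_s$ into ${\cal G}_s \cap {\cal F}_{s-1}
= 0$. That is,
\begin{equation}
\label{diag}
{\cal E}_r {\cal T}_r = \Lambda^{(s)}(r) \ \mbox{ on } {\cal G}_s(m)
\ , \qquad
{\cal T}_r {\cal E}_r = \Lambda^{(s)}(r) \ \mbox{ on }
{\cal G}_s(m-r) \ .
\end{equation}

To count dimensions we take $r = m-s$. Then the binomial coefficients
in Eqs.~(\ref{E}) and~(\ref{T}) are nonzero for all monomials of rank
at most $s$. Thus ${\cal E}_{m-s}$ maps ${\cal F}_s(s) = {\cal M}_s$
onto ${\cal F}_s(m)$, and ${\cal T}_{m-s}$ maps ${\cal F}_s(m)$ onto
${\cal M}_s$. Both spaces therefore have dimension $N_s^2$, and ${\cal
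E}_{m-s}$ is a bijection between them. It commutes with transposition
and with complex conjugation. Hence the real symmetric and the
imaginary antisymmetric matrices in ${\cal F}_s(m)$ form two real
spaces of dimensions $(N_s^2 + N_s)/2$ and $(N_s^2 - N_s)/2$. These
are orthogonal to each other and together span ${\cal F}_s(m)$.

We apply the Gram--Schmidt procedure to each of the two kinds of
matrices in the order $s = 0, 1, \ldots, m$, starting with the unit
matrix and normalizing to length $\sqrt{N}$. Step $s$ yields $(D^{(s)}
+ d^{(s)})/2$ symmetric and $(D^{(s)} - d^{(s)})/2$ antisymmetric
matrices $C^{(sa)}$, which span ${\cal G}_s(m)$. Since ${\cal F}_m(m) =
{\cal M}_m$, we obtain a basis with properties (a) and~(b). By
Eq.~(\ref{diag}),
\begin{equation}
{\cal E}_k {\cal T}_k X = \frac{1}{N} \sum_{s,a} \Lambda^{(s)}(k) \,
C^{(sa)} \, {\rm tr}(C^{(sa)} X) \ .
\end{equation}
The choice $X = |\sigma\rangle \langle\rho|$ gives Eq.~(\ref{main}) for
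$\beta = 2$, and Eq.~(\ref{orth}) gives it for $\beta = 1$. This
completes the proof.

We add two remarks. First, $\Lambda^{(s)}(r)$ vanishes for $s > m-r$.
Otherwise, $(r!)^2 \Lambda^{(s)}(r)$ is the product of the positive
numbers $n(n+l-1) - s(s+l-1)$ over $m-r < n \le m$. Thus the
eigenvalues do not increase with $s$. Second, if $\alpha$ and $\gamma$
have no occupied level in common, then ${\cal B}_\alpha^\dagger {\cal
B}_\gamma = {\cal B}_\gamma {\cal B}_\alpha^\dagger$, and
Eqs.~(\ref{E}) and~(\ref{T}) both hold without correction. These are
the explicit eigenvectors of Ref.~\cite{asa02}.

\section{Low Moments and Ergodicity}
\label{low}

From now on $k \ge 1$. The fluctuations of the centroid, those of the
width, and the kurtosis $Q + 2$ are described by the
ratios~\cite{ben01,asa02}
\begin{equation}
S = \frac{\overline{({\rm tr}\, V_k)^2}}{N \, \overline{{\rm tr}\,
V_k^2}} \ , \qquad
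R = \frac{\overline{({\rm tr}\, V_k^2)^2}}{\bigl( \, \overline{{\rm
tr}\, V_k^2} \, \bigr)^2} - 1 \ , \qquad
Q = \frac{N \, \overline{{\rm tr}\, V_k^4}}{\bigl( \, \overline{{\rm
tr}\, V_k^2} \, \bigr)^2} - 2 \ .
\end{equation}

\subsection{Exact Expressions}

Eq.~(\ref{E}) with $s = k$ and $r = m-k$ shows that the embedding is
itself one of our maps, $V_k = {\cal E}_{m-k} \, v$. We expand $v$ in
the basis of Section~\ref{eig} for $k$ Bosons, whose elements we
normalize to unit length and call $e^{(sa)}$. Eq.~(\ref{V}) says that
$\overline{{\rm tr}(vX) \, {\rm tr}(vY)} = {\rm tr}(XY) + \delta_{\beta
1} {\rm tr}(XY^T)$. With $c = 1 + \delta_{\beta 1}$ we therefore have
\begin{equation}
\label{gauss}
V_k = \sqrt{c} \, \sum_{s=0}^k \sum_a g_{sa} \, {\cal E}_{m-k} \,
e^{(sa)} \ ,
\end{equation}
where the $g_{sa}$ are independent standard Gaussian variables. For
$\beta = 1$ only the symmetric $e^{(sa)}$ occur. In both cases the
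number of terms with given $s$ is $M^{(s)}/c$, where $M^{(s)} = D^{(s)}
+ \delta_{\beta 1} d^{(s)}$.

The matrices ${\cal E}_{m-k} \, e^{(sa)}$ lie in ${\cal G}_s(m)$. By
the second of Eqs.~(\ref{diag}) they are mutually orthogonal, with
squared lengths $\Gamma_s = \Lambda^{(s)}(m-k)$. The one with $s = 0$
is a multiple of the unit matrix, so the others are traceless. For
every member of the ensemble, then,
\begin{equation}
\label{chi}
\frac{1}{N} ({\rm tr}\, V_k)^2 = c \, \Gamma_0 \, g_{01}^2 \ , \qquad
{\rm tr}\, V_k^2 = c \sum_{s,a} \Gamma_s \, g_{sa}^2 \ .
\end{equation}
Each $g_{sa}^2$ has mean $1$ and variance $2$. With all sums running
over $s = 0, \ldots, k$, we obtain
\begin{equation}
\label{SR}
S = \frac{c \, \Gamma_0}{\sum_s M^{(s)} \Gamma_s} \ , \qquad
R = \frac{2c \sum_s M^{(s)} \Gamma_s^2}{\bigl( \sum_s M^{(s)} \Gamma_s
\bigr)^2} \ .
\end{equation}

For $\beta = 2$, Eqs.~(\ref{prod}) and~(\ref{diag}) show that
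$\overline{V_k^2}$ is $\Lambda^{(0)}(k)$ times the unit matrix.
Comparison with Eq.~(\ref{chi}) yields
\begin{equation}
\label{sum}
\sum_s D^{(s)} \Gamma_s = N \Lambda^{(0)}(k) \ .
\end{equation}
Two of the three Wick contractions of ${\rm tr}\, V_k^4$ equal $N
[\Lambda^{(0)}(k)]^2$. The third is the average of ${\rm tr}(V_k \,
{\cal E}_k {\cal T}_k V_k)$, which is given by Eqs.~(\ref{diag})
and~(\ref{gauss}). Hence
\begin{equation}
\label{Q}
Q = \sum_s \frac{D^{(s)} \Gamma_s}{N \Lambda^{(0)}(k)} \cdot
\frac{\Lambda^{(s)}(k)}{\Lambda^{(0)}(k)} \qquad (\beta = 2) \ .
\end{equation}
By Eq.~(\ref{sum}), this is a weighted mean of the ratios
$\Lambda^{(s)}(k) / \Lambda^{(0)}(k)$ with $s \le k$.

\subsection{Limits of Large Matrix Dimension}

We first let $m \to \infty$ at fixed $k$ and $l$. Then
$\Lambda^{(s)}(k) \sim m^{2k} / (k!)^2$ for every fixed $s$. All ratios
in the weighted mean~(\ref{Q}) tend to one, so that $Q \to 1$ for
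$\beta = 2$. From $\Gamma_s = \binom{m-s}{k-s}
\binom{l+m+s-1}{l+k+s-1}$ and $N \sim m^{l-1} / (l-1)!$ we find
\begin{equation}
\frac{\Gamma_s}{N} \sim \frac{m^{2k}}{(2k)!} \, w_s \ , \qquad
w_s = \binom{2k}{k+s} \binom{l+k+s-1}{k+s}^{-1} \ .
\end{equation}
Eq.~(\ref{sum}) turns into $\sum_s D^{(s)} w_s = \binom{2k}{k}$, the
binomial identity quoted in Ref.~\cite{asa02}, and Eqs.~(\ref{SR}) give
\begin{align}
\lim_{m \to \infty} S &= \frac{(1 + \delta_{\beta 1}) \, w_0}
{\binom{2k}{k} + \delta_{\beta 1} \sum_s d^{(s)} w_s} \ , \\
\lim_{m \to \infty} R &= \frac{2 (1 + \delta_{\beta 1}) \sum_s
(D^{(s)} + \delta_{\beta 1} d^{(s)}) \, w_s^2}
{\bigl[ \binom{2k}{k} + \delta_{\beta 1} \sum_s d^{(s)} w_s
\bigr]^2} \ .
\end{align}
These are the limits found in Ref.~\cite{asa02}. Both are strictly
positive: neither BEGOE($k$) nor BEGUE($k$) is ergodic in the dense
limit.

The behavior for $l \to \infty$ is different. We have $\Gamma_s \le
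\Gamma_0 = N \binom{m}{k}^2 / N_k$, $M^{(s)} \ge D^{(s)}$, and
$\Lambda^{(0)}(k) \ge \binom{m}{k}^2$. Eqs.~(\ref{SR}) and~(\ref{sum})
then imply
\begin{equation}
R \le 2S \le \frac{2c}{N_k} \le \frac{4}{l} \ ,
\end{equation}
so both ratios vanish uniformly in $k$ and $m$. If $k$ and $m$ are
fixed, $D^{(s)} \Gamma_s$ is of order $l^{2s+m-k}$, and the term $s =
k$ carries all the weight in Eq.~(\ref{Q}). Thus for $\beta = 2$ we
have $Q \to \binom{m-k}{k} / \binom{m}{k}$, which takes the semicircle
value zero precisely when $2k > m$.

\section{The Level Density in the Dense Limit}
\label{den}

The kurtosis alone does not fix the shape of the spectrum. Reordering
gives all moments, however. The argument is an elementary case of the
classical limit studied by Lieb~\cite{lie73} and Simon~\cite{sim80}. We
keep $k$ and $l$ fixed.

Let $dz$ be the uniform probability measure on the unit sphere of
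$\mathbb{C}^l$. For $|\alpha| = |\gamma| = s$ we use the standard
integral $\int (z^\alpha)^* z^\gamma \, dz = \delta_{\alpha\gamma} \,
\alpha! / (s! N_s)$, see Section~1.4 of Ref.~\cite{rud80}. For $m \ge
s$, Eq.~(\ref{E}) gives ${\cal B}_\alpha^\dagger {\cal B}_\gamma|_m =
{\cal E}_{m-s} (|\alpha\rangle \langle\gamma|)$. By adjointness and
Eq.~(\ref{T}) for $W = 1$, the trace of this matrix is
$\binom{l+m-1}{m-s} \delta_{\alpha\gamma} = N \binom{m}{s}
\delta_{\alpha\gamma} / N_s$. Hence
\begin{equation}
\frac{1}{N} \, {\rm tr} \bigl[ (b^\alpha)^\dagger b^\gamma|_m \bigr] =
m (m-1) \cdots (m-s+1) \int (z^\alpha)^* z^\gamma \, dz \ .
\end{equation}
In particular, monomials of lower rank contribute $O(m^{s-1})$, and the
leading term is the same for any ordering. Now $V_k^p$ is a linear
combination of monomials of rank $pk$ whose coefficients do not depend
on $m$. For every fixed $v$ and every $p$ we conclude that
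\begin{equation}
\label{cl}
\lim_{m \to \infty} \frac{1}{N} \, {\rm tr} \Bigl( \frac{k!}{m^k} V_k
\Bigr)^p = \int h(z)^p \, dz \ , \qquad
h(z) = k! \sum_{\alpha,\gamma} v_{\alpha\gamma} \,
\frac{(z^\alpha)^* z^\gamma}{\sqrt{\alpha! \, \gamma!}} \ .
\end{equation}
The real function $h$ is bounded, so its distribution under $dz$ is
determined by its moments. The normalized level density of $k! \, V_k /
m^k$ therefore converges weakly to that distribution. The limit depends
on the member of the ensemble: its centroid is ${\rm tr}\, v / N_k$.

At fixed $z$, the variable $h(z)$ is a centered Gaussian. By
Eq.~(\ref{V}) and the multinomial theorem, its variance is
\begin{equation}
\sigma^2(z) = 1 + \delta_{\beta 1} \Bigl| \sum_j z_j^2 \Bigr|^{2k} \ .
\end{equation}
By dominated convergence, the ensemble--averaged density tends weakly
to the mixture over $z$ of centered Gaussians with variances
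$\sigma^2(z)$. The averaged moments converge as well, because
$\overline{V_k^p}$ is again a fixed combination of monomials of rank
$pk$.

For $\beta = 2$ the mixture is the standard Gaussian. For $\beta = 1$
and $l \ge 2$, the continuous function $\sigma^2$ equals $2$ for real
$z$ and $1$ for $z = (1, i, 0, \ldots, 0)/\sqrt{2}$. The
Cauchy--Schwarz inequality is then strict, and
\begin{equation}
\lim_{m \to \infty} Q = 3 \, \frac{\int \sigma^4 \, dz}{\bigl( \int
\sigma^2 \, dz \bigr)^2} - 2 > 1 \qquad (\beta = 1, \ l \ge 2) \ .
\end{equation}
This limit was left uncalculated in Ref.~\cite{asa02}, where a Gaussian
shape was expected on physical grounds. We see that the shape is not
Gaussian. In the case $k = l = 2$ simulated there, $\sigma^2 = 1 + (1 -
y^2)^2$, where $y = 2 \, {\rm Im}(z_1^* z_2)$ is a Cartesian coordinate
on the Bloch sphere and is uniform on $[-1,1]$. This gives $\int
\sigma^2 dz = 23/15$ and $\int \sigma^4 dz = 779/315$. The kurtosis is
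about $3.16$, fairly close to the Gaussian value $3$.

\section{Conclusions}
\label{con}

We have derived the eigenvector expansion for BEGOE($k$) and
BEGUE($k$), for all $l$ and $k \le m$, from the two
relations~(\ref{E}) and~(\ref{T}). Their coefficients multiply to give
the eigenvalues, and the fact that they do not vanish for $r = m-s$
gives the multiplicities and the parities. Taken in one order, the two
maps describe the second moment. Taken in the other, they describe the
embedding, and ${\rm tr}\, V_k^2$ becomes a weighted sum of squares of
independent Gaussian variables. In the dense limit the number of these
variables is fixed and their relative weights converge, which explains
the lack of ergodicity. In the same limit the average level density is
Gaussian for unitary symmetry, and a non--Gaussian mixture for
orthogonal symmetry when $l \ge 2$. Correlations on the scale of the
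mean level spacing lie outside the reach of these arguments.

\end{document}
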